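# Sparse Maximum Entropy Explanations for Label Distribution Learning: A Logarithmic Approximation and Nearly Matching Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

A local explanation of a label distribution learning (LDL) model should use a few features, shared by all $r$ labels, and should itself output a label distribution. We study how well such an explanation can be computed when the surrogate is a maximum entropy (softmax) model, fidelity is the Kullback–Leibler gain over the best constant prediction, and the interpretable features are sampled independently.

For every black box, ranking the features by mutual information and fitting in closed form attains an $\Omega(1/\log r)$ fraction of the best $k$-feature gain, up to an additive error $\varepsilon$. With $f$ binary features this takes $\widetilde O(kr\log f/\varepsilon)$ queries, at every kernel width. Conversely, unless NP has randomized subexponential algorithms, no polynomial-time method attains a fraction $(\log r)^{-1+\gamma}$ for a fixed $\gamma>0$.

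The guarantee rests on an information inequality of sharp order. In a softmax model with independent inputs, the information carried by all inputs is at most $C\log r$ times the sum of their separate informations. Its Hellinger version does not depend on $r$ at all.

## 1. Introduction

LDL describes an instance by the degree to which each label applies to it (Geng, 2016). These degrees depend on one another, so explaining each label separately with LIME (Ribeiro et al., 2016) can give an incoherent account. Jia et al. (2025) therefore proposed LIMEFLDL. It fits all labels together under simplex constraints and selects one set of features by a Kullback–Leibler (KL) score of the whole distribution.

Their analysis concerns the fitted coefficients and leaves three questions about the selected features.

1. A good feature set might help only through a joint effect on many labels. Can single-feature scores find it?
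2. Their convergence theorem asks for a sample of order at least $4^f e^{2/\sigma^2}$, where $\sigma$ is the kernel width. Can a provably faithful explanation be found with far fewer queries?
3. Does sharing features among many labels make the task inherently harder?

We answer these questions for maximum entropy surrogates. This is the standard model class of LDL. It keeps a feature attribution matrix, and its output is a valid distribution on every mask. Our contributions, all for independently sampled features, are the following.

- The best gain of a feature set lies between the sum of its single-feature gains and $C\log r$ times that sum. No assumption is made on the black box, the weights or the label frequencies.
- A one-pass algorithm achieves this ratio. Its sample size is logarithmic in $f$ and independent of $\sigma$.
- Under a standard complexity assumption, no efficient algorithm achieves the ratio $(\log r)^{1-\gamma}$. Joint search can therefore improve only slightly on ranking in the worst case.

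## 2. Related Works

**Sparse local explanations.** Greedy selection has guarantees in terms of the submodularity ratio (Das & Kempe, 2011), a framework that Elenberg et al. (2017) applied to explanations. The usual bound on this ratio comes from restricted strong convexity (Elenberg et al., 2018). For softmax models it degenerates when weights are large or labels are rare. Marginal screening (Fan & Song, 2010) likewise needs regularity and signal conditions. Koriche et al. (2026) study sparse linear explanations of scalar outputs under squared loss. Their polynomial-time guarantee bounds the loss rather than the gain, and it deteriorates as the neighborhood narrows.

**Information in linear classifiers.** Our gain is a predictive $\mathcal V$-information (Xu et al., 2020). Its description by matching marginals is classical (Csiszár, 1975; see also Globerson & Tishby, 2004). For independent inputs, the inequality $\sum_i I(Z_i;Y)\le I(Z;Y)$ is standard.

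The closest published converses concern halfspaces on the uniform cube. Gotsman & Linial (1994) treated balanced halfspaces. Keller & Klein (2019) proved that a halfspace of measure $\alpha\le1/2$ has degree-one Fourier weight $\Theta(\alpha^2\log(1/\alpha))$. Their lower bound is the two-label, uniform, deterministic case of Theorem 3.2. Our subject is the dependence on $r$. With many labels, the region of a label can be a thin slab on which no single feature is informative, so the halfspace bound cannot be applied label by label.

## 3. Proposed Interpretability Algorithm

### 3.1. Problem formulation

Let $Z=(Z_1,\dots,Z_f)$ have a product law $\mu=\bigotimes_i\mu_i$. Each $\mu_i$ has full support on a finite set of at most $b$ values, where $b\ge2$. Uniform binary masks weighted by the kernel $\exp(-\|\mathbf 1-z\|_2^2/\sigma^2)$ give such a law, and it can be sampled directly (Tan et al., 2023).

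A black box $F$ maps each $z$ to a distribution on $r\ge2$ labels. Let $Y$ be drawn from $F(Z)$, and let $p=\mathbb E F(Z)$.

A function of $z$ is *additive* if it is a constant plus a sum of functions of single coordinates. A *maximum entropy model* on a feature set $S$ has additive scores:
$$G_y(z)\propto\exp\Big(a_{y0}+\sum_{i\in S}a_{yi}(z_i)\Big).$$
For binary masks this is $\mathrm{softmax}(Az_S+a_0)$, with attribution matrix $A$. Define
$$\mathrm{gain}(G)=\mathbb E\,\mathrm{KL}(F(Z)\|p)-\mathbb E\,\mathrm{KL}(F(Z)\|G(Z))=\mathbb E\log\frac{G_Y(Z)}{p_Y}.\tag{1}$$
Let $\Gamma(S)$ be the supremum of the gain over models on $S$, and put
$$\mathrm{OPT}_k=\max_{|S|\le k}\Gamma(S),\qquad W(S)=\sum_{i\in S}I(Z_i;Y).$$

Divided by its first term, (1) has the form of the score in Equation (8) of Jia et al. There are two differences. We put the black box first in the divergence, as in LDL training. We also use the best constant $p$ as the baseline, in place of the uniform distribution, so that the empty explanation scores zero.

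Logarithms are natural, and $C,c$ denote positive absolute constants.

### 3.2. Main framework

The algorithm combines two familiar tools, information gain ranking and the naive Bayes formula. All labels share one sample.

**Algorithm 1.** *Input:* black box $F$, budget $k\le f$, sample size $m$, confidence $\delta$.

1. Draw $z^1,\dots,z^m$ independently from $\mu$. Set $\tau=4m^{-1}\log(6fbr/\delta)$.
2. Form $\hat P_i(v,y)=m^{-1}\sum_t\mathbf 1[z_i^t=v]F_y(z^t)$ and $\hat p=m^{-1}\sum_tF(z^t)$.
3. Let $\hat S$ consist of the $k$ features whose tables $\hat P_i$ have the largest mutual information $\hat I_i$.
4. Form the distributions $\tilde p_y\propto\hat p_y+\tau$ over labels and $\tilde q_{yi}(v)\propto\hat P_i(v,y)+\tau$ over values. Return
$$\hat G_y(z)\propto\tilde p_y\prod_{i\in\hat S}\tilde q_{yi}(z_i).\tag{2}$$

### 3.3. Approximation analysis

Proofs are given in Appendix A. Write $\mathsf H^2(\alpha,\alpha')=\sum_x(\sqrt{\alpha_x}-\sqrt{\alpha'_x})^2$.

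**Theorem 3.1 (Information inequality).** *Let $\mu$ be a product law, let $F$ be a maximum entropy model, and let $W=\sum_iI(Z_i;Y)$. Then*

*(i) $\mathbb E\,\mathsf H^2(F(Z),p)\le CW$, whatever the number of labels;*

*(ii) $I(Z;Y)\le CW\log r$.*

Part (i) is the main step. Taking independent copies reduces it to showing that $Y$ cannot depend strongly on $Z$ while $W$ is tiny. We detect the dependence with a truncated difference between the scores of the true label and an independent label. The difficulty is that scores may be heavy-tailed and have different scales for different labels. Part (ii) needs a further argument for rare labels.

**Theorem 3.2 (Arbitrary black boxes).** *For every product law, every black box and every set $S$,*
$$W(S)\le\Gamma(S)\le CW(S)\log r.$$

**Theorem 3.3 (Approximation).** *Let $\mu$ be a product law, let $F$ be arbitrary, and let $\varepsilon,\delta\in(0,1)$. If*
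$$m\ge C\,\frac{kbr}{\varepsilon}\log\frac{kbr}{\varepsilon}\,\log\frac{fbr}{\delta},$$
*then with probability at least $1-\delta$, Algorithm 1 returns a $k$-feature model with*
$$\mathrm{gain}(\hat G)\ge\frac{\mathrm{OPT}_k}{C\log r}-\varepsilon.$$
*It uses $m$ queries and $O(mfr)$ arithmetic operations.*

**Theorem 3.4 (Hardness).** *Assume $\mathrm{NP}\not\subseteq\bigcap_{\epsilon>0}\mathrm{BPTIME}(2^{n^\epsilon})$, and fix $\gamma\in(0,1)$. No randomized algorithm running in time polynomial in $f$ and $r$ can, for every $F$ and $k$, return with probability at least $2/3$ a set $S$ with $|S|\le k$ and*
$$\Gamma(S)\ge\frac{\mathrm{OPT}_k}{(\log r)^{1-\gamma}}-1.$$
*This holds already for uniform binary masks, with adaptive queries allowed.*

### 3.4. Analysis of algorithm properties

For the inequality and for the ranking rule, the order $\log r$ is sharp without any complexity assumption.

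**Property 3.5 (Sharpness).** For every even $k$ there is a black box on $2k$ uniform bits, with $r=k^2(k+1)$, that has the following two properties. Some $k$-set has $W\le1$ and $\Gamma\ge\frac12\log k$. The $k$ individually most informative features have $\Gamma\le2\log2$.

**Property 3.6 (Stability).** Theorem 3.3 remains true for $F$ if the queries are answered by a black box that differs from $F$ by at most $\tau/4$ in every entry.

## 4. Conclusions

Under independent sampling and the assumption of Theorem 3.4, the best polynomial-time approximation ratio for sparse maximum entropy explanations lies between $(\log r)^{1-\gamma}$ and $O(\log r)$. A closed-form method attains the upper bound at every kernel width.

The results concern the KL gain of maximum entropy surrogates. They do not cover the constrained linear fit of LIMEFLDL or its cosine kernel, which does not give a product law. We report no experiments.

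# A. Proofs

### A.1. Notation and standard facts

Let $q_y$ be the law of $Z$ given $Y=y$, with marginals $q_{yi}$. Put $W_y=\sum_i\mathrm{KL}(q_{yi}\|\mu_i)$, so that $W=\sum_yp_yW_y$. Define
$$\chi(x)=e^{-x}-1+x\ge(x-1)_+,\qquad\varphi(a,a')=a\log(a/a')-a+a'.$$
Then $\mathrm{KL}(\alpha\|\alpha')=\sum_x\varphi(\alpha_x,\alpha'_x)\ge\mathsf H^2(\alpha,\alpha')$. Up to absolute constant factors,
$$\varphi(a,a')\asymp(\sqrt a-\sqrt{a'})^2\log(2+a/a').\tag{3}$$
Indeed, the ratio of the two sides is a continuous positive function of $a/a'$ with finite positive limits at $0$, $1$ and $\infty$. We also use the Donsker–Varadhan inequality
$$\mathbb E_\alpha\phi\le\mathrm{KL}(\alpha\|\alpha')+\log\mathbb E_{\alpha'}e^\phi.\tag{4}$$
Other symbols introduced below are local to their subsection.

### A.2. A lower tail bound for the score of the drawn label

**Lemma A.1.** *Let $U$ take finitely many values, and draw $Y$ from $G(U)$, where $G_y\propto e^{\ell_y}$. Given $\lambda_y\in(0,1]$, put $M(u,y)=\mathbb E\,e^{\lambda_y(\ell_y(u)-\ell_y(U))}$. Then $\mathbb E\,M(U,Y)^{-1/2}\le4$.*

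*Proof.* Let $\psi=\log\sum_ye^{\ell_y}$, and set
$$R(u)=\mathbb P(\psi(U)\le\psi(u)),\qquad Q(u,y)=\frac{\mathbb E[G_y(U)\mid\psi(U)\le\psi(u)]}{G_y(u)}.$$
If $\psi(u')\le\psi(u)$, then $e^{\ell_y(u)-\ell_y(u')}\ge G_y(u)/G_y(u')$. Jensen's inequality gives $M\ge RQ^{-\lambda_y}$, so $M^{-1/2}\le R^{-1/2}(1+Q)$.

Now $\mathbb E[Q(U,Y)\mid U]=1$. Also $\mathbb P(R(U)\le x)\le x$ for all $x\ge0$, so $\mathbb ER(U)^{-1/2}\le2$. ∎

**Lemma A.2.** *Draw $Y$ from a maximum entropy model with scores $\ell_y$. Fix an integer $n\ge4$, a number $L\ge1$ and a label set $\mathcal Y_0$. For each $y\in\mathcal Y_0$, suppose that*
$$\lambda_y\ell_y(z)=\beta_y+\sum_iu_{yi}(z_i),\qquad\lambda_y\in(0,1].$$
*Suppose also that there are sets $E_{yi}$ with $\sum_i\mu_i(E_{yi})\le1/(2n)$ such that, under the laws $\mu_i(\cdot\mid E_{yi}^c)$, the $u_{yi}$ have mean zero, absolute value at most $1$, and variances summing to at most $1$.*

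*Let $u_i=u_{Yi}(Z_i)$, let $c_i$ be its truncation to $[-L,L]$, and put*
$$e_i=\tfrac4n\chi(c_i)+4\log n\cdot\mathbf 1[u_i>L].$$
*Then for all $x>0$,*
$$\mathbb P\Big(Y\in\mathcal Y_0,\ \sum_i(c_i+e_i)\le-x\Big)\le14e^{-x/4}.$$

*Proof.* For each $i$, draw $n-1$ fresh samples from $\mu_i$, and independently *freeze* $i$ with probability $1/n$. Let $\mathcal L_i$ be the multiset containing $Z_i$ and, unless $i$ is frozen, its fresh samples.

Given these multisets, the $Z_i$ are independent and uniform on them, and $Y$ is still drawn from the model. Apply Lemma A.1 conditionally, with $\lambda_y=1$ outside $\mathcal Y_0$. This gives $\mathbb E[M^{-1/2};Y\in\mathcal Y_0]\le4$, where
$$M=\prod_i\frac1{|\mathcal L_i|}\sum_{v\in\mathcal L_i}e^{u_i-u_{Yi}(v)}.$$

Now fix $(Z,Y)$ with $Y\in\mathcal Y_0$, and let $J=\{i:u_i>L\}$. Let $\mathcal E$ be the event that all of $J$ is frozen and no fresh sample lies in its set $E_{Yi}$. Its conditional probability is at least $n^{-|J|}/2$.

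Put $\theta=1-(1-1/n)^2\le2/n$. A centered variable $u$ with $|u|\le1$ has $1\le\mathbb Ee^{-u}\le e^{\operatorname{Var}u}$. Hence
$$\mathbb E[M\mid Z,Y,\mathcal E]\le e\prod_{i\notin J}\big(\theta+(1-\theta)e^{u_i}\big).$$
By Jensen's inequality, $\mathbb E[e^{-T/2};Y\in\mathcal Y_0]\le8\sqrt e<14$, where
$$T=2|J|\log n+\sum_{i\notin J}\log\big(\theta+(1-\theta)e^{u_i}\big).$$

For $i\notin J$ we have $u_i\le c_i$, and
$$\log(\theta+(1-\theta)e^{c_i})\le c_i+\theta(e^{-c_i}-1)=(1-\theta)c_i+\theta\chi(c_i).$$
Since $c_i>0$ on $J$ and $1-\theta\ge1/2$, we get $T\le(1-\theta)\sum_i(c_i+e_i)$. The event in the statement thus forces $T\le-x/2$, and Markov's inequality finishes the proof. ∎

### A.3. Proof of Theorem 3.1(i)

Put $\iota_y(z)=\log(F_y(z)/p_y)$ and $h=\mathbb E\,\mathsf H^2(F(Z),p)$. Each difference $\iota_y-\iota_{y'}$ is additive, and $\mathbb E_\mu e^{\iota_y}=1$. Define the affinity
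$$\mathcal A=\sum_yp_y\mathbb E_\mu e^{\iota_y/2}=1-h/2.$$

**Claim.** *There is an absolute $\kappa\in(0,1)$ such that no maximum entropy model has both $W\le\kappa$ and $\mathcal A\le\kappa$.*

The claim implies (i). If $h>0$, take $N=\lceil2\log(1/\kappa)/h\rceil$ independent copies of $(Z,Y)$. They form a maximum entropy model with $r^N$ labels, information sum $NW$ and affinity $\mathcal A^N\le\kappa$. Hence $NW>\kappa$, and so $W\ge ch$.

To prove the claim, suppose that $W,\mathcal A\le\kappa$. Fix $\eta=1/200$. We will choose $L\ge4$ large, then $\delta$ small, then $\kappa$ small. The symbol $o(1)$ denotes a quantity that tends to zero with $\kappa$ for fixed $L$ and $\delta$, uniformly over models.

**Step 1: a scale for each label.** For a label set $\mathcal R$ with $p(\mathcal R)\ge1-\eta$, let $t(y,\mathcal R)$ be the largest $t$ such that
$$\mathbb P(\iota_y(Z)\le-t,\ Y\in\mathcal R)\ge\delta.$$
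Start with all labels in $\mathcal R$. While $p(\mathcal R)\ge1-\eta$, choose $y\in\mathcal R$ maximizing $t(y,\mathcal R)$, set $t_y=t(y,\mathcal R)$ and $\mathcal R_y=\mathcal R$, and remove $y$. Labels that are never removed inherit the pair $(t_y,\mathcal R_y)$ of the last removed label.

The assigned values never increase during this process. Every label satisfies
$$p(\mathcal R_y)\ge1-\eta,\qquad\mathbb P(\iota_y(Z)<-t_y,\ Y\in\mathcal R_y)<\delta.\tag{5}$$
The removed labels have total mass above $\eta$. So if $Y'\sim p$ is independent of $(Z,Y)$, then
$$\mathbb P\big(\iota_{Y'}(Z)\le-t_{Y'},\ t_Y\le t_{Y'}\big)\ge\eta\delta.\tag{6}$$

Each set $\mathcal R$ used contains a label with $\mathbb E_\mu e^{\iota_y/2}\le2\kappa$. For that label, $\mu(\iota_y>\log\kappa)\le2\sqrt\kappa$. It follows that all the $t_y$ are at least $\log(1/\kappa)$.

**Step 2: exceptional feature values.** Define
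$$V_{yi}=\{v:\mu(\iota_y<-t_y\mid Z_i=v)>3\eta\},\qquad B_{yi}=\{v:q_{yi}(v)>2\mu_i(v)\}.$$
Let $\mathcal F$ be the event in (5). If $v\in V_{yi}$, then either $\mathbb P(\mathcal F\mid Z_i=v)>\eta$ or $\mathbb P(Y\notin\mathcal R_y\mid Z_i=v)>2\eta$.

Independence and Bessel's inequality give $\sum_i\operatorname{Var}\mathbb P(\mathcal F\mid Z_i)\le\delta$. So values of the first kind have total mass at most $4\delta/\eta^2$, summed over $i$. By Pinsker's inequality, values of the second kind have total mass at most $W/(2\eta^2)$. Moreover, $\varphi(a,a')\ge a/6$ when $a\ge2a'$. Therefore
$$\sum_i\mu_i(V_{yi})\le C\delta,\qquad\sum_i\mu_i(B_{yi})\le\sum_iq_{yi}(B_{yi})\le6W_y.\tag{7}$$
Call $y$ *good* if $W_y\le\sqrt\kappa$. The other labels have mass at most $\sqrt\kappa$.

**Step 3: a pair of good labels.** For good $y,y'$, put
$$D=\iota_y-\iota_{y'},\quad t=\max(t_y,t_{y'}),\quad\lambda=\frac1{Lt},\quad E_i=V_{yi}\cup V_{y'i}\cup B_{yi}\cup B_{y'i}.$$
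By (7), $\sum_i\mu_i(E_i)\le C_0\delta$ for an absolute $C_0\ge1$. Let $\mu'$ be $\mu$ conditioned on avoiding all the $E_i$, so that $\mu'\le2\mu$. Write $\lambda D=\beta+\sum_iu_i(z_i)$, with each $u_i$ centered under $\mu'$. Exchanging $y$ and $y'$ negates $\beta$ and every $u_i$. We show that
$$u_i\le4/L\text{ off }V_{y'i}\cup B_{yi},\qquad|u_i|\le4/L\text{ off }E_i,\qquad\beta^2+\sum_i\mathbb E_{\mu'}u_i^2\le16/L^2.\tag{8}$$

If $v\notin B_{yi}$, then $\mathbb E_\mu[e^{\iota_y}\mid Z_i=v]\le2$, so $\mu(\iota_y>t\mid Z_i=v)\le2e^{-t}\le\eta$. Thus $v\notin V_{y'i}\cup B_{yi}$ implies $\mu(D>2t\mid Z_i=v)\le4\eta$. Similarly, $v'\notin E_i$ implies $\mu(D<-2t\mid Z_i=v')\le4\eta$.

Some setting of the other coordinates avoids both events. Additivity then gives $u_i(v)-u_i(v')\le4/L$. Averaging over $v'$ proves the first bound in (8), and symmetry gives the second.

For the third, let $s^2=\beta^2+\sum_i\mathbb E_{\mu'}u_i^2$ and suppose that $s>4/L$. Then $|u_i|\le s$ under $\mu'$, and expanding the fourth moment gives $\mathbb E_{\mu'}(\lambda D)^4\le8s^4$. The Paley–Zygmund inequality yields $\mu'(|D|>2t)\ge9/128$. However, (5) gives $\mu(|\iota_y|>t)\le\delta+\eta+e^{-t}\le2\eta$, and likewise for $y'$. So $\mu'(|D|>2t)\le8\eta<9/128$, a contradiction.

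**Step 4: the test has small mean.** Let $c_i$ be $u_i$ truncated to $[-L,L]$, and put $\Phi=\beta+\sum_ic_i$. From now on, these quantities are evaluated at $Z$ for the pair $(Y,Y')$. Expectations involving them are restricted to the event that both labels are good.

Suppose that functions $\phi_i$ satisfy $|\phi_i|\le A$ and $\sum_i\mathbb E_{\mu_i}\phi_i^2\le A$, where $A$ depends only on $L$ and $\delta$. For good $y$, applying (4) to $\kappa^{1/4}\phi_i$ gives
$$\sum_i(\mathbb E_{q_{yi}}\phi_i-\mathbb E_{\mu_i}\phi_i)\le\kappa^{1/4}(1+A)=o(1).\tag{9}$$
If $Z,Y,Y'$ were independent, antisymmetry would give $\Phi$ mean zero. So (9), applied to the $c_i$, shows that
$$\mathbb E\Phi\le o(1).\tag{10}$$

Let $Q=\sum_i\chi(c_i)$. We have $\chi(x)\le x^2$ on $[-1,1]$ and $\chi\le e^L$ on $[-L,L]$. So (8) and (9) give
$$\mathbb EQ\le16/L^2+C\delta e^L+o(1).\tag{11}$$

**Step 5: the test has positive mean.** Let $J=\{i:u_i>L\}$. If $J$ is empty, then $\Phi\ge\lambda D$. Hence
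$$\Phi\ge\min(\lambda D,1)-(1-\Phi)_+\mathbf 1[J\ne\emptyset].\tag{12}$$

Over all label pairs, $e^{\iota_{Y'}(Z)-\iota_Y(Z)}$ has mean $1$. Since $\lambda\le1/\log(1/\kappa)$, this gives $\mathbb E\lambda D_-=o(1)$. Also $\mathbb P(\iota_Y(Z)<0)\le\mathcal A\le\kappa$. On the event in (6), $\iota_Y(Z)\ge0$ implies $\lambda D\ge1/L$. Thus
$$\mathbb E\min(\lambda D,1)\ge\eta\delta/L-o(1).\tag{13}$$

It remains to bound the last term of (12). Set $n=\lfloor1/(2C_0\delta)\rfloor$. Given a good $Y'=y'$, Lemma A.2 applies by (8), with scores $\log p_y+\iota_y-\iota_{y'}$ and with $\mathcal Y_0$ the good labels. It also applies to the remaining coordinates after we condition on any one $Z_i$. Let $e_i$ be as in that lemma.

Let $N_V$ count the $i$ with $Z_i\in V_{Y'i}$, and let $N_B$ count those with $Z_i\in B_{Yi}$. By (8), each $i\in J$ is counted by at least one of them. By (7) and independence,
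$$\mathbb EN_B\le6\kappa,\qquad\mathbb EN_V^2\le C,\qquad\mathbb E(N_V-1)_+\le\mathbb E\tbinom{N_V}2\le C\delta^2.$$

If $N_B\ge1$, use
$$(1-\Phi)_+\le2+\Big(\sum_i(c_i+e_i)\Big)_-+\tfrac4nQ+4(N_V+N_B)\log n.$$
This event has probability $o(1)$. By Lemma A.2, the moment bounds above and Cauchy–Schwarz, every term except $4Q/n$ contributes $o(1)$ on it.

If $N_B=0$ and $i\in J$, then $Z_i\in V_{Y'i}$ and $c_i=L$, so
$$(1-\Phi)_+\le\Big(2-L-\sum_{l\ne i}(c_l+e_l)\Big)_++\tfrac4nQ+4(N_V-1)_+\log n.$$
Given $Y'$ and $Z_i$, Lemma A.2 bounds the mean of the first term by $56e^{-(L-2)/4}$. Summing over $i$ and over the values in $V_{Y'i}$ shows that this term contributes at most $C\delta e^{-L/4}$.

Combining these bounds with (10)–(13), we obtain
$$o(1)\ge\delta\Big(\frac\eta L-\frac C{L^2}-Ce^{-L/4}-C\delta e^L-C\delta\log\frac1\delta\Big).$$
Choose $L$ and then $\delta$ so that the right side is positive. A sufficiently small $\kappa$ then gives a contradiction. ∎

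### A.4. Proof of Theorem 3.1(ii)

Since $q_y\le\mu/p_y$, (3) gives
$$\mathrm{KL}(q_y\|\mu)\le C\,\mathsf H^2(q_y,\mu)\log(2+1/p_y).\tag{14}$$
The next lemma handles labels that are too rare for this bound.

**Lemma A.3.** *There is an absolute $\Lambda_0$ with the following property. Let $q,q_0$ be positive laws such that $D=\log(q/q_0)$ is additive. Let $\Lambda\ge\Lambda_0$, $R\ge2$ and $w>0$ satisfy*
$$q\le e^\Lambda\mu,\quad q_0\le R\mu,\quad\sum_i\mathrm{KL}(q_i\|\mu_i)+\mathsf H^2(q,\mu)\le w,\quad\mathsf H^2(q_0,\mu)\le we^{-\Lambda/2},$$
*where $q_i$, $1\le i\le f$, are the marginals of $q$. Then $\mathrm{KL}(q\|\mu)\le Cw\log R$.*

*Proof.* Let $M\ge4$ be an absolute constant to be chosen, and put $a=\Lambda/100$. Take $\Lambda_0=100(M+1)$. If $Mw>a$, then $\mathrm{KL}(q\|\mu)\le\Lambda\le100Mw$ and we are done. So assume that $Mw\le a$. The constants $C$ below do not depend on $M$.

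**A capped tilt.** Write $D=\sum_id_i(z_i)$. For $\lambda\in[0,1/8]$, let $\rho_i=\min(\gamma_ie^{\lambda d_i},e^a)$, with $\gamma_i$ determined by $\mathbb E_{\mu_i}\rho_i=1$. Put
$$\rho=\prod_i\rho_i,\qquad\nu=\rho\mu,\qquad K=\mathrm{KL}(\nu\|\mu),\qquad\zeta=\sum_i\log\gamma_i.$$
The number $K$ is continuous in $\lambda$ and vanishes at $0$. Take the largest $\lambda$ with $K\le Mw$. Then $K=Mw$ or $\lambda=1/8$.

Let $B_i=\{\rho_i=e^a\}$, and let $B$ be the event that some $z_i\in B_i$. We have $\log\rho\le\lambda D+\zeta$, with equality off $B$. Since $K\ge(a-1)e^a\sum_i\mu_i(B_i)$, we get $\sum_i\mu_i(B_i)\le we^{-a}$. Applying (4) to each $a\mathbf 1_{B_i}$ then gives
$$q(B)\le2w/a\le1/2.\tag{15}$$

**An upper bound on $\zeta$.** Let $\phi=\sum_i\log\frac{1+\rho_i}2\ge\frac12\log\rho$. By (4), applied in each coordinate, $\mathbb E_q\phi\le w$. Also,
$$\mathbb E_{\mu_i}\frac2{1+\rho_i}=1+\mathbb E_{\mu_i}\frac{(\rho_i-1)^2}{2(1+\rho_i)}\le1+\mathsf H^2(\nu_i,\mu_i).$$
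Hence $\mathbb E_\mu[e^{-\phi};B]\le e^K\sum_i\mu_i(B_i)\le we^K$. Using $-\phi\le\Lambda+K+e^{-\phi-\Lambda-K}$, the bound $q\le e^\Lambda\mu$ and (15), we obtain $\mathbb E_q[-\phi;B]\le Cw$. Therefore $\mathbb E_q[\lambda D+\zeta;B^c]\le Cw$.

Since $\mathbb E_q[e^{-D};B^c]\le1$, we also have $\mathbb E_q[D;B^c]\ge\mathbb E_q[\chi(D);B^c]-q(B)$. Thus
$$\lambda\,\mathbb E_q[\chi(D);B^c]+\zeta\,q(B^c)\le Cw.\tag{16}$$
In particular, $\zeta\le Cw$.

**A lower bound on $\zeta$.** Let $g=q_0/\mu$, $A=\{g<1/4\}$ and $D'=D\mathbf 1_{A^c}$. Then $\mu(A)\le4we^{-50a}$. Everywhere,
$$e^{D'/2}\le\tfrac12\big(q/\mu+2-g+9(\sqrt g-1)^2\big).$$
On $A$ this is immediate. Off $A$ it follows from $e^{D/2}\le\frac12(q/\mu+1/g)$ and $1/g=2-g+(g-1)^2/g$. Taking $\mu$-means and applying (4) gives $\mathbb E_\nu D'\le2K+9w$. Hence
$$\lambda\,\mathbb E_\nu D'\le K/4+2w.$$

For $0<x\le e^a$ we have $x\log^2x\le(a+2)\varphi(x,1)$. Indeed, the difference vanishes at $1$ and has derivative $(a-\log x)\log x$. By independence, $\mathbb E_\nu\log^2\rho\le K^2+(a+2)K\le3aK$. Splitting according to whether $\log\rho\le25a$ gives
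$$\mathbb E_\nu[\log\rho;A]\le25ae^{25a}\mu(A)+\tfrac{3K}{25}\le w+\tfrac K8,\qquad\nu(A)\le e^{25a}\mu(A)+\tfrac3{625}\le\tfrac12.$$
Now $K=\mathbb E_\nu\log\rho\le\mathbb E_\nu[\log\rho;A]+\lambda\mathbb E_\nu D'+\zeta\nu(A^c)$. Consequently,
$$\zeta\,\nu(A^c)\ge K/2-3w.\tag{17}$$

**Conclusion.** Equations (16) and (17) give $\zeta\ge-6w$ and $K\le Cw$. Choose $M$ larger than this last $C$. Then $K<Mw$, so $\lambda=1/8$, and (16) yields $\mathbb E_q[\chi(D);B^c]\le Cw$. By (3),
$$\mathrm{KL}(q\|\mu)\le C\,\mathsf H^2(q,\mu)\log R+C\,\mathbb E_q\Big(\log\frac q{eR\mu}\Big)_+.$$
The last integrand is at most $(D-1)_+\le\chi(D)$, and it is also at most $\Lambda$. Its mean is therefore at most $Cw+\Lambda q(B)\le Cw$. ∎

We now prove (ii). Put $w_y=W_y+\mathsf H^2(q_y,\mu)$ and $\bar w=\sum_yp_yw_y$. Part (i) gives $\bar w\le CW$. The labels with $w_y\le2\bar w$ have mass at least $1/2$, so one of them, $y_0$, has $p_{y_0}\ge1/(2r)$. Split $I(Z;Y)=\sum_yp_y\mathrm{KL}(q_y\|\mu)$ into three parts.

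- Labels with $p_y\ge e^{-\Lambda_0}r^{-4}$ contribute at most $C\bar w\log r$, by (14).
- Each other label with $w_y\sqrt{p_y}\le2\bar w$ contributes at most $C\bar w\,p_y^{1/4}\le C\bar w/r$, again by (14).
- For each remaining label, Lemma A.3 applies with $q=q_y$, $q_0=q_{y_0}$, $\Lambda=\log(1/p_y)$, $R=2r$ and $w=w_y$. These labels contribute at most $C\bar w\log r$. ∎

### A.5. Proofs of Theorems 3.2 and 3.3 and Property 3.6

**The lower bound in Theorem 3.2.** Consider a model $G$ of the form (2) on a set $S$, with any positive distributions $\tilde p$ and $\tilde q_{yi}$. The function $\sum_y\tilde p_y\prod_{i\in S}\tilde q_{yi}(z_i)/\mu_i(z_i)$ has $\mu$-mean $1$, so its logarithm has mean at most zero. Expanding (1) gives
$$\mathrm{gain}(G)\ge W(S)-\mathrm{KL}(p\|\tilde p)-\sum_{i\in S}\sum_yp_y\mathrm{KL}(q_{yi}\|\tilde q_{yi}).\tag{18}$$
Letting $\tilde p\to p$ and $\tilde q_{yi}\to q_{yi}$ proves that $\Gamma(S)\ge W(S)$.

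**The upper bound.** Discard labels with $p_y=0$, which can only increase a model's gain. Suppose first that $F>0$ everywhere. The gain tends to $-\infty$ when some score difference becomes unbounded, so a maximizer $G$ exists.

Its first-order conditions say that $Y$, and each pair $(Z_i,Y)$ with $i\in S$, has the same law under $G$ as under $F$. Now $\log G_y(z)$ is a sum of functions of these variables and a function of $z$ alone. So $\Gamma(S)$ equals $I(Z;Y)$ computed under $G$, and Theorem 3.1(ii) gives the bound.

For general $F$, fix any model $G$. Apply the bound to its gain for $(1-\epsilon)F+\epsilon p$, and let $\epsilon\to0$. ∎

**Theorem 3.3 and Property 3.6.** Let $\hat a$ be an average of $m$ independent $[0,1]$-valued variables with mean $a$. The relative entropy form of Hoeffding's inequality gives $\mathbb P(|\sqrt{\hat a}-\sqrt a|>x)\le2e^{-mx^2}$. A perturbation of size $\tau/4$ changes $\sqrt a$ by at most $\sqrt\tau/2$.

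Take $x=\sqrt\tau/2$ and apply a union bound. With probability at least $1-\delta$, every cell and marginal of every table satisfies
$$|\sqrt{\hat a}-\sqrt a|\le\sqrt\tau.$$
Assume this event. The hypothesis on $m$ ensures that $\tau\le1/16$.

We first compare $\hat I_i$ with $I_i=I(Z_i;Y)$; related estimates appear in Bhattacharyya et al. (2021). Let $a$ be a cell probability and $a'$ the product of its two marginals, and use hats for the empirical versions. Then
$$(\sqrt{\hat a}-\sqrt{\hat a'})^2\le2(\sqrt a-\sqrt{a'})^2+18\tau,\qquad\hat a'\ge\hat a^2.$$
There are three cases.

- If $\hat a\le\hat a'$, the logarithmic factor in (3) is bounded.
- If $\hat a'<\hat a\le4\tau$, then $\varphi(\hat a,\hat a')\le\hat a\log(1/\hat a)\le4\tau\log(1/\tau)$.
- If $\hat a>4\tau$, then $a\ge\hat a/4$ and $a'\le(9/4)^2\hat a'$. So $\hat a/\hat a'\le\min(21a/a',1/\tau)$.

In each case, (3) gives $\varphi(\hat a,\hat a')\le C\varphi(a,a')+C\tau\log(1/\tau)$. Hence $\hat I_i\le CI_i+Cbr\tau\log(1/\tau)$. The argument is symmetric, so the same holds with $I_i$ and $\hat I_i$ exchanged. For an optimal set $S^*$, it follows that
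$$W(\hat S)\ge cW(S^*)-Ckbr\tau\log(1/\tau).$$

Next, $a\le2(\hat a+\tau)$, so (3) gives $\varphi(a,\hat a+\tau)\le C\tau$. The KL divergence from a table with $N$ cells to its smoothed and normalized estimate is at most $\sum\varphi(a,\hat a+\tau)\le CN\tau$. By the chain rule, the error terms in (18) total at most $Ckbr\tau$. Theorem 3.2 now gives
$$\mathrm{gain}(\hat G)\ge\frac{\mathrm{OPT}_k}{C\log r}-Ckbr\tau\log(1/\tau).$$
The choice of $m$ makes the last term at most $\varepsilon$. The operation count is dominated by step 2 of the algorithm. ∎

### A.6. Proofs of Property 3.5 and Theorem 3.4

We use three facts.

**(a)** Gibbs' inequality gives $\Gamma(S)\le I(Z_S;Y)$.

**(b)** Suppose that a function $Y^\circ$ of $Y$ is almost surely the unique maximizer of additive scores $\ell_{y^\circ}(Z_S)$. Then $\Gamma(S)\ge H(Y^\circ)$. To see this, take $G_y\propto p(y\mid y^\circ)e^{\beta\ell_{y^\circ}}$ and let $\beta\to\infty$.

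**(c)** A sum of $N$ fair bits has entropy at least $\frac12\log N$, because each of its values has probability at most $N^{-1/2}$.

**Property 3.5.** Split the bits into a set $S$ of size $k$ and two sets $T_1,T_2$ of size $k/2$. The label reports the sum over $S$. For each $T_j$, it also reports a uniformly random index in $T_j$ and the bit at that index.

A feature in $S$ has information at most its $\chi^2$-information, which is $1/k$. Every other feature has information $(2/k)\log2>1/k$. Ranking therefore selects $T_1\cup T_2$, and (a) bounds its gain by $2\log2$.

The sum over $S$ is the unique maximizer over $x$ of $2x\sum_{i\in S}z_i-x^2$. So $\Gamma(S)\ge\frac12\log k$, by (b) and (c). ∎

**Theorem 3.4.** We use the following consequence of the quasi-random PCP theorem of Khot (2006).

> For every $\epsilon>0$ there are an integer $d$, constants $0<s_0<s_1<1$, and a bounded-error randomized reduction, running in time $2^{O(n^\epsilon)}$, from SAT formulas of size $n$ to hypergraphs. The hypergraph has a vertex set $V$ of even size and a multiset of nonempty edges of size at most $d$. Each vertex lies in at most a fraction $d/|V|$ of the edges. If the formula is satisfiable, some half of $V$ contains at least a fraction $s_1$ of the edges. Otherwise, every half contains at most a fraction $s_0$.

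We amplify this constant gap with a Vandermonde threshold construction, as in secret sharing (Shamir, 1979).

**Construction.** Fix an integer $K\ge4/\gamma$, any $\epsilon>0$, and constants $s_0<s<\theta<s_1$. Implicit constants may depend on these choices, and $n$ is large. Put
$$t=\lceil n^\epsilon\rceil,\qquad j=\lceil\log^2t\rceil,\qquad g=\lfloor\theta j\rfloor,\qquad N=2^{t^K}.$$
We may assume that $|V|\ge t$, since otherwise exhaustive search takes time $2^{O(t)}$. Let $\mathbf M$ be the $(j-g)\times j$ matrix with entries $u^a$, for $0\le a<j-g$ and $1\le u\le j$. Any $j-g$ of its columns are independent.

Give each vertex a block of $N$ fair bits. Add $O(jt)$ *address* bits that select $j$ independent edges, each uniform up to total variation $2^{-t}$. Let $\sigma\in\mathbb Z^j$ list the number of ones in the blocks of each selected edge.

The black box is deterministic. Its label is the address together with $\mathbf M\sigma$ if the selected edges are disjoint, and the address together with $0$ otherwise. The latter case has probability at most $j^2d^2/|V|+o(1)=o(1)$.

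The entries of $\mathbf M\sigma$ lie in $[0,j^jdN]$, so $\log r$ and $\log f$ are at most $t^{K+1}$. The budget $k$ is $N|V|/2$ plus the number of address bits.

**Completeness.** Suppose that some half of $V$ contains a fraction at least $s_1$ of the edges. Let $S^*$ consist of its blocks and the address bits. With probability at least $1/2$, the selected edges are disjoint and more than $g$ of them lie in this half.

For such an address $\alpha$, fewer than $j-g$ columns belong to the other edges. Choose $w\ne0$ orthogonal to those columns. Then $\xi_\alpha=w^\top\mathbf M\sigma$ is a nonzero linear form in the bits of $S^*$, with coefficients constant on each block. For all other addresses, put $\xi_\alpha=0$.

The pair consisting of the address and its value $\xi_\alpha$ is a function of $Y$. For large $B$, it is the unique maximizer over $(\alpha,x)$ of the additive scores
$$2x\,\xi_\alpha(z)-x^2-B\cdot\mathrm{dist}_{\mathrm{Hamming}}(\alpha,\mathrm{address}(z)).$$
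Conditioning on all blocks but one with a nonzero coefficient shows, by (c), that a nonzero $\xi_\alpha$ has entropy at least $\frac12\log N$. So (b) gives
$$\mathrm{OPT}_k\ge\tfrac14\log N\ge t^K/6.\tag{19}$$

**Soundness.** Fix a small constant $\zeta>0$. For $|S|\le k$, let $U$ be the set of vertices with fewer than $\zeta N$ bits outside $S$. Then $|U|\le(|V|/2+1)/(1-\zeta)$. Call $S$ *dense* if $U$ contains more than a fraction $s$ of the edges.

If every half of $V$ contains at most a fraction $s_0$ of the edges, then no $S$ is dense. This is clear when $|U|\le|V|/2$. Otherwise, a random subset of $U$ of size $|V|/2$ keeps each edge of $U$ with probability at least $((|V|/2-d)/|U|)^d$. This is at least $s_0/s$ when $\zeta$ is small and $n$ is large.

We next show that a set $S$ that is not dense has $\Gamma(S)\le t^2$. By (a),
$$\Gamma(S)\le O(jt)+I(Z_S;Y\mid\text{address}).$$
Addresses with overlapping edges contribute nothing to the last term. Addresses with more than $g$ edges inside $U$ have probability $e^{-\Omega(j)}$, so they contribute at most $e^{-\Omega(j)}\log r=o(1)$.

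Every other address has $j-g$ disjoint edges that each have at least $\zeta N$ bits outside $S$. Given all the remaining bits, $\mathbf M\sigma$ determines the sums of these $j-g$ groups of bits. By (c),
$$H(\mathbf M\sigma\mid Z_S)\ge\tfrac{j-g}2\log(\zeta N).$$
On the other hand, each coordinate of $\mathbf M\sigma$ is an integer variable with variance at most $j^{2j}dN$. The bound $H\le\frac12\log(2\pi e(\operatorname{Var}+\frac1{12}))$ gives
$$H(\mathbf M\sigma)\le\tfrac{j-g}2\log N+O(j^2\log j).$$
Hence $\Gamma(S)=O(jt+j^2\log j)\le t^2$.

**Decision.** Suppose that the algorithm excluded by the theorem exists. Run it a constant number of times, and accept if it returns a dense set of size at most $k$.

On a no-instance of the hypergraph problem, this never accepts. On a yes-instance, (19) shows that a successful run has
$$\Gamma(S)\ge\tfrac16t^{K-(K+1)(1-\gamma)}-1\ge t^3/6-1>t^2,$$
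so $S$ is dense.

Each query can be answered in time polynomial in $f$, $r$ and the size of the hypergraph. SAT is therefore decided with bounded error in time $2^{O(n^{\epsilon(K+1)})}$. Since $K$ depends only on $\gamma$ and $\epsilon$ is arbitrary, this contradicts the assumption. ∎
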